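# Simulated Annealing for Sparse Graph Bisection: A Tight Quasi-Polynomial Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jerrum and Sorkin proved that annealing at one well-chosen temperature finds the minimum bisection of a dense planted random graph in polynomial time, given a large enough density gap. We show that this cannot be extended to constant average degree, and we determine the bound that replaces it. Consider $\mathcal G_{npr}$ with $p=a/n$ and $r=\rho p$, where $0\le\rho<1$ is fixed and $a$ is a sufficiently large constant, and put $K=\log n/\log\log n$. With vertex-exchange moves and a random start, every predetermined non-increasing temperature schedule needs, with high probability, $n^{(1/8-o(1))K}$ steps to visit an exact minimum bisection. An explicit schedule of length $n^{(1/8+o(1))K}$ succeeds with high probability. Every fixed temperature needs at least $n^{(1/2-o(1))K}$ steps. On this standard random model, then, cooling reduces the running time to essentially its fourth root or less.

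## 1 Introduction

Simulated annealing is a local search that sometimes accepts uphill moves, with a probability governed by a falling temperature. When the temperature is held constant it is called the Metropolis algorithm. For any optimization problem one may ask how fast the best cooling schedule is, and whether it beats the best constant temperature.

Most rigorous answers concern specially built instances. Wegener [22] and Meer [19] constructed spanning tree and traveling salesman instances on which cooling beats every constant temperature. Sasaki [21] constructed bisection instances that defeat the Metropolis algorithm. Chen, Mikulincer, Reichman and Wein [8] constructed independent set instances that defeat every schedule, one of them made from many copies of a star-like tree. For random instances, Chen, Mossel and Zadik [9] proved lower bounds on finding planted cliques.

Jerrum and Sorkin [15] studied the model $\mathcal G_{npr}$. It has $n/2$ white and $n/2$ black vertices, and edges appear independently, with probability $p$ within a color and $r$ between colors. They showed that if $p-r\ge n^{-1/6+\varepsilon}$, the Metropolis algorithm finds the minimum bisection in about $n^2$ steps. Carson and Impagliazzo [6] later analyzed hillclimbing on dense instances.

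Two remarks in [15] motivate this paper. The first is that its analysis says nothing about sparse graphs, where Bui [5] had found hillclimbing ineffective. The second is a request for a natural problem on which cooling provably helps. The sparse case of the same model turns out to be such a problem.

Let $p=a/n$ and $r=\rho p$, with $0\le\rho<1$ and $a\ge a_0(\rho)$ fixed, and let $K=\log n/\log\log n$. Theorems 5.1 and 6.1 say that, with high probability, the algorithm of [15] behaves as follows from a random start.

| Temperatures | Steps to reach an exact minimum bisection |
|---|---|
| best predetermined non-increasing schedule | $n^{(1/8+o(1))K}$ |
| any constant temperature | at least $n^{(1/2-o(1))K}$ |

These instances are not intrinsically hard. They lie outside the range of Boppana's algorithm [3], and the planted bisection is no longer optimal, but Coja-Oghlan's spectral algorithm [10] solves them in polynomial time.

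The constants have a simple heuristic explanation. The graph contains about $n^{1-2k/K}$ stars with $2k$ leaves that hang from the rest of the graph by one edge. A star on the wrong side costs 1, and moving it means crossing a barrier of height $k$.

To get all these stars right, the inverse temperature $\beta$ must satisfy $e^\beta\ge n^{1-2k/K}$. A crossing then takes time $e^{\beta k}\ge n^{k(1-2k/K)}$, and the worst size, $k=K/4$, gives $n^{K/8}$. A constant temperature must have $e^\beta\ge n$ for the sake of the small stars, and then the largest ones take time $n^{K/2}$.

This trade-off between barrier and energy gap goes back to Huse and Fisher [14] and Catoni [7]. Mossel and Sly [20] used large stars to bound the mixing time of Glauber dynamics on sparse random graphs from below. Slow mixing does not, however, bound the time an arbitrary schedule takes to hit an optimum.

The main difficulty is that the stars do not evolve independently. Each move exchanges two vertices, so a star can borrow energy from the rest of the graph, whose evolution we cannot follow. We bound the borrowed energy by running the process backward in time (Section 4).

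Our lower bounds concern exact optimization. They do not cover approximate solutions, reheating, or temperatures chosen in response to the run. We also do not show that the constant $1/2$ is attained from a random start.

## 2 Annealing Model and Notation

### 2.1 The algorithm

A *bisection* is a vector $x\in\{\pm1\}^V$ with sum zero, and $H(x)$ is its number of cut edges. Put
$$\Delta_v(x)=x_v\sum_{w\sim v}x_w .$$
Exchanging vertices $u,v$ on opposite sides changes $H$ by $\Delta_u+\Delta_v$, plus 2 if they are adjacent. Call $v$ *loose* if $\Delta_v\le0$.

A *cooling schedule* is a sequence of inverse temperatures $0<\beta_1\le\beta_2\le\cdots$ fixed before the run. Write $\epsilon_t=e^{-\beta_t}$.

Step $t$ takes $X_{t-1}$ to $X_t$. It proposes each exchange with probability $4/n^2$, and accepts a cost change $\Delta$ with probability $1/(1+e^{\beta_t\Delta})$. The rule $\min\{1,e^{-\beta_t\Delta}\}$ may be used instead. We need only two properties:

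- the acceptance probability lies between $\frac12\epsilon_t^{\Delta_+}$ and $\epsilon_t^{\Delta_+}$, where $\Delta_+=\max\{\Delta,0\}$;
- the transition matrix $P_t$ is reversible with respect to $e^{-\beta_tH}$.

The lower bounds are uniform over schedules, so by continuity they also cover zero and infinite temperatures.

### 2.2 Graph model and parameters

Let $\sigma$ be the planted bisection, with white as $+$, and let $d(x)$ be the Hamming distance from $x$ to $\sigma$. Set $I=\frac a2(1-\sqrt\rho)^2$, and choose $\theta=\theta(\rho)>0$ such that
$$\tfrac a2\left[(1-e^{-\theta})-\rho(e^\theta-1)\right]\ge0.99\,I. \tag{1}$$
This is possible because the supremum of the left side is $I$. Put
$$\gamma=\frac{I}{1100\,\theta},\qquad \eta=\frac{\min\{\gamma,I\}}{100\,a},\qquad \Omega=\{\text{bisections }x: d(x)\le\eta n\}.$$
Note that $\eta$ depends only on $\rho$. The constant $a$ is large in terms of $\rho$. Implicit constants may depend on all fixed parameters.

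### 2.3 Randomness

*With high probability* (w.h.p.) means with probability $1-o(1)$. *With overwhelming probability* means with probability $1-\exp(-n^{\Omega(1)})$, which permits union bounds over $n^{O(K)}$ events. When analyzing a run we fix a typical graph, and probabilities refer to the moves alone.

## 3 Typical Structure of the Graph

Let $h_v=\sum_{w\sim v}\sigma_w$, and call $v$ *weak* if $\sigma_vh_v\le10\gamma$. The following standard facts hold w.h.p.

- **(G1)** All degrees are at most $\log n$, and $\sum_v\deg(v)^2=O(n)$. Every connected set of $q\le\log n$ vertices spans at most $q+O(1)$ edges. There are $\Theta(n)$ isolated edges.
- **(G2)** Every set $S$ with $|S|\le2\eta n$ spans at most $\gamma|S|/10$ edges.
- **(G3)** For every bisection, $H(x)$ is within $2\sqrt a\,n$ of $\frac{\rho an}4+\frac{(1-\rho)a}{2n}\,d(x)(n-d(x))$.
- **(G4)** At most $e^{-0.9I}n$ vertices are weak, at least $e^{-1.1I}n$ have $h_v=0$, and $\sum_v\operatorname{sign}h_v=o(n)$.

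Facts (G1) and (G2) are first and second moment calculations. Fact (G3) is Bernstein's inequality with a union bound. Fact (G4) is the law of large numbers for local counts, combined with two estimates. The probability of being weak is bounded by Chernoff's method and (1). The probability of having exactly $\lfloor\sqrt\rho\,a/2\rfloor$ neighbors of each color is $e^{-I-O(\log a)}$.

We next use a core decomposition of the kind found in [10, 11]. The *closure* of a vertex set is obtained by repeatedly adding any vertex with at least $\gamma$ neighbors in the current set. Let $U$ be the closure of the weak vertices. The components of $G[U]$ are *clusters*, and $U_2$ is the union of the clusters with at least two vertices.

While the current set has at most $2\eta n$ vertices, (G2) shows that at most a tenth of them were added. Hence $|U|\le\eta n/16$. For the same reason, at least nine tenths of each cluster is weak.

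**Claim 3.1** *W.h.p. every cluster $Q$ has at most $\log n$ vertices, and*
$$\sum_{|Q|\ge2}100^{|Q|}\le e^{-1.5I}n .$$
*Moreover, for each $m\ge2$, the sum of $100^{|Q|}$ over clusters such that $G[Q]$ has a vertex of degree at least $m$ is at most $n\log^2n/(m-1)!$.*

**Proof** A *witness* of size $q\le\eta n$ is a tree in $G$ on a $q$-set $Q$, together with $Q'\subseteq Q$, such that $|Q'|\ge0.9q$ and
$$\sum_{v\in Q'}\ \sum_{w\sim v,\ w\notin Q}\sigma_v\sigma_w\le11\gamma q.$$
By (G2), every spanning tree of a cluster gives a witness. The displayed event is independent of the tree edges. By (1), its probability is at most
$$\exp\{11\theta\gamma q-0.9q(0.99I-\eta a)\}\le e^{-0.87Iq}.$$
Also $\binom nq q^{q-2}p^{q-1}2^q\le n(2ea)^q$. So $q\,100^q$ times the expected number of witnesses of size $q$ is at most $ne^{-0.8Iq}$. This gives the size bound.

For each fixed $q$ the number of witnesses is a local count, and is w.h.p. within $o(n)$ of its mean. Markov's inequality handles the tail in $q$, and the second assertion follows.

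By Prüfer's encoding, at most a fraction $q/(m-1)!$ of the labeled trees on $q$ vertices have a degree of at least $m$. Markov's inequality and a union bound over $m\le\log n$ give the last assertion. ∎

Call a set $C$ *firm* if it contains no weak vertex and each of its vertices has at most $2\gamma$ neighbors outside $C$. For example, $V\setminus U$ is firm.

**Claim 3.2** *Let $C$ be firm, $x\in\Omega$ and $s=\pm1$. At least half the vertices of $B=\{v\in C: x_v=s=-\sigma_v\}$ have $\Delta_v\le-4\gamma$.*

**Proof** For $v\in B$ we have $\Delta_v\le-10\gamma+4\gamma+2\deg_B(v)$. By (G2), the average of $\deg_B$ over $B$ is at most $\gamma/5$. ∎

**Claim 3.3** *There is a constant $\delta\in(0,1)$ such that every $x\in\Omega$ has at least $2\delta n$ loose vertices on each side. If also $d(x)\ge\eta n/4$, each side has at least $2\delta n$ vertices with $\Delta_v\le-1$.*

**Proof** Each side contains $d(x)/2$ misplaced vertices, so the second statement follows from Claim 3.2 and $|U|\le\eta n/16$.

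For the first, suppose by symmetry that side $+$ has fewer than $2\delta n$ loose vertices. Let $B$ be its set of black vertices outside $U$. Claim 3.2 gives $|B|\le4\delta n$. By (G1) and Cauchy–Schwarz, $B$ has $O(\sqrt\delta\,n)$ neighbors, with a constant independent of $\delta$.

Consider a vertex $v$ on side $+$ that is not loose, not in $B\cup U_2$, and not adjacent to $B$. If $v\notin U$, it is white and $h_v>0$. Otherwise it is a singleton cluster, all its neighbors satisfy $x_w\le\sigma_w$, and $h_v\ge\Delta_v>0$. Therefore
$$n/2\le|\{v:h_v>0\}|+e^{-1.5I}n+O(\sqrt\delta\,n).$$
For small $\delta$ this contradicts (G4). ∎

**Corollary 3.4** *Up to a global sign, every minimum bisection $x$ has $d(x)\le\eta n/8$. Such an $x$ agrees with $\sigma$ on every firm set. Its cost cannot be lowered by changing $O(\log n)$ coordinates, even if balance is ignored.*

**Proof** The distance bound follows from (G3). After changing $O(\log n)$ coordinates, we can restore balance without increasing the cost. To do so, move loose vertices that are pairwise non-adjacent and neither in nor adjacent to the changed set. This proves the last statement, and Claim 3.2 then gives the second. ∎

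A *star* consists of a center and $2k$ leaves of degree one in $G$, where the center has exactly one further neighbor, its *anchor*.

**Claim 3.5** *Fix $\kappa\in[\frac12,1)$ and $0<c<1-\kappa$, and let $k=\lfloor\kappa K/2\rfloor$. W.h.p. there are $M=\lfloor n^{1-\kappa-c}\rfloor$ disjoint stars that lie wholly on side $+$ in every minimum bisection in $\Omega$.*

**Proof** Split the white vertices into nearly equal parts $V_1,V_2,V_3$. Consider stars with center in $V_1$, leaves in $V_2$ and anchor in $V_3$. A vertex of $V_1$ is such a center with probability $e^{O(k)}/(2k)!=n^{-\kappa+o(1)}$. For two vertices, the joint probability is at most $1+o(1)$ times the product. So w.h.p. there are at least $2M$ such stars.

Take the first $2M$ in the order of their centers, and delete their anchor edges to obtain $G^-$. Given $G^-$ and this list, the anchors are independent and uniform in $V_3$. They are w.h.p. distinct, since $M=o(\sqrt n)$.

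Let $U^-$ be the closure in $G^-$ of its weak vertices together with the listed stars. As before, $|U^-|\le\eta n$, so w.h.p. at least $M$ anchors avoid $U^-$. The set $V\setminus U^-$ is firm in $G$. Corollary 3.4 places these anchors, and then their stars, on side $+$. ∎

## 4 A Time-Reversal Argument

The next claim bounds the total weight of the moves that are made by the expected weight of the reverse moves. It holds for any graph. The change of measure is the one behind Crooks's fluctuation theorem [12].

**Claim 4.1** *Fix a cooling schedule, times $t_0<t_1$, and non-random weights $\omega_t(x,y)\ge0$. Let*
$$R_t(y)=\sum_xP_t(y,x)\,\omega_t(x,y)\,e^{\beta_t\omega_t(x,y)}.$$
*From any initial state, with probability at least $1-t_1e^{-n}$,*
$$\sum_{t_0<t\le t_1}\big[\omega_t(X_{t-1},X_t)-R_t(X_t)\big]\le H(X_{t_0})-H(X_{t_1})+\frac{2n}{\beta_{t_0+1}}.$$

**Proof** Put
$$Y_t=\omega_t(X_{t-1},X_t)-R_t(X_t)+H(X_t)-H(X_{t-1}),\qquad S_u=\sum_{t_0<t\le u}\beta_tY_t.$$
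Reversibility says $P_t(x,y)e^{\beta_t(H(y)-H(x))}=P_t(y,x)$. Hence
$$\mathbf E\,e^{S_u}\le\sum_{x_{t_0},\dots,x_u}\ \prod_{t_0<t\le u}P_t(x_t,x_{t-1})\,e^{\beta_t[\omega_t(x_{t-1},x_t)-R_t(x_t)]}.$$
Since $e^z\le1+ze^z$, we have $\sum_xP_t(y,x)e^{\beta_t\omega_t(x,y)}\le e^{\beta_tR_t(y)}$. Summing out $x_{t_0},x_{t_0+1},\dots$ in turn gives $\mathbf Ee^{S_u}\le2^n$.

With the stated probability, therefore, $S_u\le2n$ for all $u\le t_1$. The numbers $1/\beta_t$ are non-increasing, so summation by parts gives $\sum Y_t\le2n/\beta_{t_0+1}$. ∎

**Corollary 4.2** *Suppose that $G$ has $O(n)$ edges, $\omega_t\le1$, $\beta_{t_0+1}\ge1$ and $t_1\le n^K$. With overwhelming probability,*
$$\sum_{t_0<t\le t_1}\mathbf E[\omega_t(X_{t-1},X_t)\mid X_{t-1}]\le2\sum_{t_0<t\le t_1}R_t(X_t)+O(n).$$

**Proof** On $[0,1]$ we have $e^{-z}\le1-z/2$. So $\exp\sum_t(\frac12\mathbf E[\omega_t\mid X_{t-1}]-\omega_t)$ is a supermartingale, and it exceeds $e^n$ with probability at most $e^{-n}$. Combine this with Claim 4.1. ∎

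## 5 Failure of Annealing: Detailed Analysis

**Theorem 5.1** *Fix $0\le\rho<1$, $a\ge a_0(\rho)$ and $c>0$. W.h.p. $G\in\mathcal G_{n,a/n,\rho a/n}$ has the following properties, for every initial bisection with $|\langle X_0,\sigma\rangle|\le n/2$.*

*(a) Under any cooling schedule, with overwhelming probability no minimum bisection is visited in the first $n^{(1/8-c)K}$ steps.*

*(b) At any constant temperature, the same is true of the first $n^{(1/2-c)K}$ steps.*

*The schedule and the initial bisection may depend on $G$.*

A uniformly random start meets the hypothesis with overwhelming probability. The theorem rests on two lemmas, both for such initial bisections.

**Lemma 5.2** *Fix $\kappa\in[\frac12,1)$ and $0<c<(1-\kappa)/4$. Let $k=\lfloor\kappa K/2\rfloor$ and $\epsilon_*=n^{-(1-\kappa-4c)}$. Suppose that $t_{\max}\le n^K$ and that the cooling schedule satisfies*
$$\sum_{t\le t_{\max}:\ \epsilon_t<\epsilon_*}\epsilon_t^{\,k-1}\le1.$$
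*With overwhelming probability no minimum bisection is visited by time $t_{\max}$.*

**Lemma 5.3** *Fix $c>0$. At a constant temperature with $e^{-\beta}\ge n^{-1+c}$, with overwhelming probability no minimum bisection is visited by time $n^K$.*

**Proof of Theorem 5.1** For (a), apply Lemma 5.2 with $\kappa=\frac12$ and $t_{\max}=\epsilon_*^{-(k-1)}=n^{(1/8-c-o(1))K}$.

For (b), Lemma 5.3 leaves the case $e^{-\beta}<n^{-1+c}$. Here apply Lemma 5.2 with $\kappa=1-5c$ and $t_{\max}=n^{(1-c)(k-1)}\ge n^{(1/2-3c-o(1))K}$. In both cases $c$ may be taken arbitrarily small. ∎

By the symmetry $x\mapsto-x$, we need only consider minimum bisections in $\Omega$. The proof of Lemma 5.2 follows the $M$ stars of Claim 3.5, in three steps.

1. Any approach to the optimum includes a period in which stars move easily.
2. A weighted count of misplaced stars is large at the start of that period. Borrowed energy lowers its logarithm by only $O(k)=o(\log n)$, beyond terms that the drift absorbs.
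3. While $\epsilon_t\ge\epsilon_*$, a small count is replenished faster than it decays. Afterward too little time remains for it to decay.

A *helper* for a vertex $v$ is a loose vertex on the opposite side that is not adjacent to $v$ and lies in none of the $M$ stars. In any state of $\Omega$, Claim 3.3 supplies at least $\delta n$ helpers. Thus
$$\Pr[\text{step }t\text{ exchanges }v\text{ with a helper}]\ge\frac{2\delta}n\,\epsilon_t^{(\Delta_v)_+}. \tag{2}$$

### 5.1 The last hot period

Let $L=2000/\delta^2$ and $\ell=\lfloor\eta n/8\rfloor$. Define $b_t(0)=0$, $b_t(k)=1$, and
$$b_t(j)=\epsilon_t^{-c}\prod_{i=j}^{k-1}\frac{Lk\epsilon_t}{i}\quad(1\le j<k),\qquad \mu_t=(4L)^k\epsilon_t^{\,k-c}.$$
The geometric mean of $k/i$ over $j\le i<k$ is at most $e$. So for $1\le j<k$,
$$\epsilon_t^{-c}(L\epsilon_t)^{k-j}\le b_t(j)\le\epsilon_t^{-c}(3L\epsilon_t)^{k-j}. \tag{3}$$
Choose a constant $\bar\beta\ge1$ such that $\beta_t>\bar\beta$ implies
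$$\sum_{j<k}b_t(j)\le\tfrac12,\qquad \max_{j<k}\beta_tb_t(j)\le1,\qquad\mu_t\le1 .$$

Suppose $X_\tau\in\Omega$ is a minimum bisection. Then some $s\le\tau-\ell$ satisfies:

- **(i)** $X_t\in\Omega$ for $s\le t\le\tau$;
- **(ii)** for $s<t\le s+\ell$, either $\beta_t\le\bar\beta$ or $d(X_{t-1})\ge\eta n/4$;
- **(iii)** $\beta_t>\bar\beta$ for $s+\ell<t\le\tau$.

Indeed, let $s_0$ be the last time before $\tau$ with $d\ge\eta n/2$. A step changes $d$ by at most 2, so $d\ge\eta n/4$ for $\ell$ further steps, and $s_0+\ell<\tau$. Take the largest $s\in[s_0,\tau-\ell]$ such that $s=s_0$ or $\beta_{s+\ell}\le\bar\beta$.

By a union bound we may fix non-random $s$ and $\tau$ satisfying (iii). We show that, with overwhelming probability, (i), (ii) and the optimality of $X_\tau$ do not all hold.

### 5.2 A weighted count of misplaced stars

The *state* $\xi$ of a star records the side of its center and the number $j$ of its leaves on side $+$. The star is *trapped* if its center is on side $-$ and $j<k$. The trapped state with $j=0$ is *final*.

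On trapped states, put
$$g_t=\tfrac12\quad(t\le s+\ell),\qquad g_t=1-\sum_{i\le j}b_t(i)\quad(t>s+\ell).$$
These values lie in $[\frac12,1]$ and are non-decreasing in $t$. On other states put $g_t=0$.

Untrapped stars receive credit for their chance of becoming trapped. For each non-final $\xi$, define a successor $\xi^+$ and a rate $q_t(\xi)$:

- if the center is on side $+$ and $j\ge k$, move a leaf to side $-$, with $q_t=j\delta\tilde\epsilon_t$;
- if the center is on side $+$ and $j<k$, move the center, with $q_t=\delta$;
- if the center is on side $-$, move a leaf to side $-$, with $q_t=j\delta$.

Here $\tilde\epsilon_t=e^{-\bar\beta}$ for $t\le s+\ell$, and $\tilde\epsilon_t=\epsilon_t$ afterward. The moving vertex has $\Delta_v=1$ in the first case and $\Delta_v<0$ in the others. Under (i) and (ii), inequality (2) and the second part of Claim 3.3 show that step $t$ takes $\xi$ to $\xi^+$ with probability at least $q_t(\xi)/n$.

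Consider an auxiliary chain on star states. At step $t$, from a non-final $\xi$, it moves to $\xi^+$ with probability $q_t(\xi)/4n$, stays put with probability $1-30k/n$, and otherwise dies. Let $\chi_t(\xi)$ be half the probability that, started from $\xi$ at time $t$, it reaches the final state by time $\tau$. For non-final $\xi$,
$$\chi_{t-1}(\xi)=\Big(1-\frac{30k}n\Big)\chi_t(\xi)+\frac{q_t(\xi)}{4n}\chi_t(\xi^+). \tag{4}$$

The route from $\xi$ to the final state has $m\le j+1$ moves, of which at most $k+1$ are of the first kind. Its leaf moves contribute a factor $j!$ to the product of the rates. There are $\binom\ell m$ ways to place the moves in $\ell$ steps. Therefore, for every $\xi$,
$$\chi_s(\xi)\ge e^{-O(k)},\qquad \chi_t(\xi)\ge e^{-O(k)}\epsilon_{t+\ell}^{\,k+1}\quad(s+\ell<t\le\tau-\ell). \tag{5}$$

Let $\Phi_t(x)$ be the sum of $g_t$ over the trapped stars of $x$ plus the sum of $\chi_t$ over the others. Abbreviate $\Phi_t(X_t)$ to $\Phi_t$. At most $2\Phi_t$ stars are trapped. Since $e^{O(k)}=n^{o(1)}$,
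$$\Phi_s>n^c,\qquad\text{whereas }\Phi_\tau=0\text{ if }X_\tau\in\Omega\text{ is optimal}. \tag{6}$$

### 5.3 Drift

For a star $S$ that is trapped in $X_{t-1}$, let $z_S$ be the change in $g_t$ caused by step $t$. For any other star, let $z_S$ be $\chi_t$ of its new state minus $\chi_{t-1}$ of its old state. Then
$$\Phi_t-\Phi_{t-1}\ge\sum_Sz_S,\qquad\sum_S|z_S|\le2+O(kM/n)\le3 .$$

Let $\Gamma(z)=\min\{z/2,2z\}$, which is increasing and superadditive, and put
$$\Theta_t=\frac1{\Phi_{t-1}}\sum_S\mathbf E[\Gamma(z_S)\mid X_{t-1}].$$
Let $\nu=n^{c/4}$. For $|w|\le3n^{-c/2}$ we have $(1+w)^{-\nu}\le1-\nu\Gamma(w)$. So whenever $\Phi_{t-1}\ge n^{c/2}$,
$$\mathbf E[(\Phi_t/\Phi_{t-1})^{-\nu}\mid X_{t-1}]\le e^{-\nu\Theta_t}.$$
Markov's inequality now shows that, with overwhelming probability,
$$\log\frac{\Phi_{t_1}}{\Phi_{t_0}}\ge\sum_{t_0<t\le t_1}\Theta_t-1 \tag{7}$$
for all $s\le t_0<t_1\le\tau$ such that $\Phi_t\ge n^{c/2}$ on $[t_0,t_1)$. We estimate $\Theta_t$ under (i) and (ii).

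*Untrapped stars.* A given star is touched with probability at most $5k/n$. By (4) and superadditivity,
$$\mathbf E\,\Gamma(z_S)\ge\frac{q_t}{2n}\chi_t(\xi^+)-\frac{10k}n\chi_t(\xi)+\frac{15k}n\chi_t(\xi)-\frac{q_t}{2n}\chi_t(\xi^+)\ge\frac{\chi_t(\xi)}n. \tag{8}$$

*Trapped stars.* For $t\le s+\ell$, the touching probability and (8) give $\Theta_t\ge-20k/n$.

Now let $t>s+\ell$. By (2), a trapped star gains $b_t(j)$ with probability at least $2\delta j/n$. It can lose in two ways:

- a leaf moves to side $+$, which has $\Delta_v=1$ and loses at most $b_t(j+1)$;
- the center moves, which has $\Delta_v\ge2k-2j-1$ and loses at most 1.

To allow for a partner that supplies $i\ge0$ units of energy, define
$$f_S(i)=2k\,b_t(j+1)\,\epsilon_t^{(1-i)_+}+\epsilon_t^{(2k-2j-1-i)_+}.$$
Exchanging two leaves of $S$ does not change its state. Exchanging its center with one of its leaves costs at least $2k-2j-1$. So the expected loss of $S$ is at most
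$$\frac4nf_S(0)+\frac4{n^2}\sum_{v\notin S:\ \Delta_v<0}f_S(-\Delta_v). \tag{9}$$

Split $f_S=f_S^{(1)}+f_S^{(2)}$, where $f_S^{(1)}$ is the first term if $j\le k-2$ and is zero if $j=k-1$. Each part is non-decreasing in $i$, and
$$\epsilon_t^{\,i}f_S^{(m)}(i)\le f_S^{(m)}(0)\quad(m=1,2),\qquad f_S^{(1)}\le2k/\beta_t,\qquad f_S^{(2)}\le3k. \tag{10}$$
Furthermore,
$$f_S^{(1)}(0)+\epsilon_t^{-c}f_S^{(2)}(0)\le\frac{3j\,b_t(j)}L+\mu_t. \tag{11}$$
To see this for $j\ge1$, note that the leaf term on the left equals $2jb_t(j)/L$, and the center term is at most $b_t(j)/L$ by (3). For $j=0$, (3) bounds the left side by $\mu_t$.

Summing over the stars trapped in $X_{t-1}$, define
$$F_t=\frac1{\Phi_{t-1}}\sum_Sj_S\,b_t(j_S),\qquad D_t=\frac1{n\Phi_{t-1}}\sum_S\ \sum_{v\notin S:\ \Delta_v<0}f_S(-\Delta_v).$$
If $\Phi_{t-1}\le n^c$, at least $M/2$ stars are untrapped. Then (8), (9) and (11) give
$$n\Theta_t\ge\Big(\delta-\frac{24}L\Big)F_t-16\mu_t-8D_t+\frac M{2n^c}\min_\xi\chi_t(\xi). \tag{12}$$

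### 5.4 Borrowed energy

The term $D_t$ measures the energy that the rest of the graph offers to trapped stars. A vertex with energy to spare is far more likely to spend it on a helper than on a star, and Section 4 limits how often that can happen.

**Claim 5.4** *With overwhelming probability, if (i) holds then on every interval $(t_0,t_1]\subseteq(s+\ell,\tau]$,*
$$\sum D_t\le\frac{150}\delta\sum\Big(\frac{F_t}L+\mu_t\Big)+O(kn).$$

**Proof** For an exchange $x\to y$ with $H(y)<H(x)$, and for $m=1,2$, let
$$\omega_t^{(m)}(x,y)=\frac c{6k\,\Phi_{t-1}(x)}\sum_Sf_S^{(m)}\big(H(x)-H(y)\big).$$
The sum is over stars that are trapped in $x$ and contain neither exchanged vertex. The weight is zero if there is no such star, and zero for all other pairs $(x,y)$. By (10), $\omega_t^{(1)}\le1/\beta_t$ and $\omega_t^{(2)}\le c$. So the factors $e^{\beta_t\omega}$ in Claim 4.1 are at most $e$ and $\epsilon_t^{-c}$ respectively.

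*Forward moves.* Exchanging a vertex $v$ having $\Delta_v<0$ with a helper lowers $H$ by at least $-\Delta_v$. Each exchange arises from at most two such $v$. By (2),
$$\mathbf E[\omega_t^{(1)}+\omega_t^{(2)}\mid X_{t-1}]\ge\frac{c\delta}{6k}D_t.$$

*Reverse moves.* If $H(x)-H(y)=i>0$, then $P_t(y,x)\le4\epsilon_t^{\,i}/n^2$. Every star in the sum has the same state in $x$ and $y$. When there is such a star, $\Phi_{t-1}(x)\ge\frac12$, and so
$$\Phi_t(y)\le2\Phi_{t-1}(x)+3\le8\Phi_{t-1}(x).$$
Since $y$ has $n^2/4$ neighbors, (10) and (11) yield
$$R_t^{(1)}(X_t)+R_t^{(2)}(X_t)\le\frac{4c}k\Big(\frac{3F'_t}L+2\mu_t\Big),\qquad F'_t=\frac1{\Phi_t}\sum_{S\text{ trapped in }X_t}j_Sb_t(j_S).$$

Finally, $F'_t\le k$ and
$$F'_t\le F_{t+1}+2k\sum_{j<k}\big(b_t(j)-b_{t+1}(j)\big).$$
The last sum telescopes in $t$, so $\sum F_t'\le\sum F_t+O(k)$. Apply Corollary 4.2 to each of the two weights and add the results. ∎

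### 5.5 Completing the proofs

**Proof of Lemma 5.2** Assume that (7) and the conclusion of Claim 5.4 hold. Suppose that (i) and (ii) hold and $X_\tau$ is optimal.

By (6) there is a first time $t_1>s$ with $\Phi_{t_1}<n^{c/2}$. Let $t_0-1$ be the last earlier time with $\Phi>n^c$. Then $\Phi_{t_0}\ge n^c-3$, so (7) gives
$$\sum_{t_0<t\le t_1}\Theta_t\le-\tfrac c2\log n+2. \tag{13}$$

We now bound this sum from below. Steps with $t\le s+\ell$ contribute at least $-O(k)$. By (12), Claim 5.4 and the choice of $L$, the remaining steps contribute at least
$$\frac1n\sum_t\Big(\frac M{2n^c}\min_\xi\chi_t(\xi)-O(\mu_t)\Big)-O(k).$$
The terms $\mu_t$ fall into three groups.

- The first $\ell$ of them cost $O(1)$ in all, since $\mu_t\le1$.
- Those with $\epsilon_t<\epsilon_*$ cost $O((4L)^k/n)=o(1)$ in all, by hypothesis.
- Each other term is outweighed by the positive term at time $t-\ell$. By (5), the ratio of the two is at least $e^{-O(k)}Mn^{-c}\epsilon_*^{1+c}\ge n^{c-o(1)}$.

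Thus $\sum\Theta_t\ge-O(k)=-o(\log n)$, contradicting (13). ∎

**Proof of Lemma 5.3** Choose $\ell'=\Theta(n)$, with $\ell'\le\ell$, such that $G$ has at least $10\ell'$ isolated edges. By Corollary 3.4, no minimum bisection cuts one.

If $X_\tau\in\Omega$ is optimal, then $\tau>\ell'$ and $d(X_{\tau-\ell'})\le\eta n/2$. So it suffices to show that, from any state with $d\le\eta n/2$, some isolated edge is cut $\ell'$ steps later, with overwhelming probability. These steps stay in $\Omega$.

If more than $2\ell'$ isolated edges are cut initially, one of them is never touched. Otherwise, at every step at least $\ell'$ of them are uncut and so far untouched. By (2), one of these becomes cut with probability $\Omega(n^{-1+c})$. With overwhelming probability, at least $m=\lceil n^{c/2}\rceil$ edges are cut in this way.

Mark the first $m$ as they are cut. Each step proposes an endpoint of a previously marked edge with probability at most $4m/n$. Since $\ell'\le n/100$, with overwhelming probability fewer than $m/2$ steps do so. Some marked edge therefore remains cut. ∎

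## 6 Success of Slow Cooling: Detailed Analysis

**Theorem 6.1** *Fix $0\le\rho<1$, $a\ge a_0(\rho)$ and $c>0$. There is a cooling schedule of length at most $n^{(1/8+c)K}$, depending only on $n,a,\rho,c$, with the following property. W.h.p. over $G\in\mathcal G_{n,a/n,\rho a/n}$, from every initial bisection the final state is a minimum bisection with probability $1-o(1)$.*

We prove this for small $c$, with $3c$ in place of $c$. The schedule has two regimes.

1. Run $n^6$ steps at $\beta=4\lambda/((1-\rho)a)$, where $\lambda=\lambda(\rho)$ is a large constant. This brings the state close to $\pm\sigma$.
2. Raise $\beta$ from $\frac14\log n$ to $2\log n$ in $O(n^3\log n)$ increments of at most $n^{-3}$. Hold each value for $t_*=\lceil n^{(1/8+2c)K}\rceil$ steps. The law of the state then tracks the Gibbs measure on $\Omega$ or on its negative.

For a measure $\mu$ on bisections, write
$$\mathcal D_\mu(f)=\sum_{\{x,y\}}\min\{\mu(x),\mu(y)\}\,(f(x)-f(y))^2,$$
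where the sum is over pairs related by an exchange. This is concave in $\mu$. The Dirichlet form $\mathcal E$ of the chain with stationary law $\pi$ lies between $2n^{-2}\mathcal D_\pi$ and $4n^{-2}\mathcal D_\pi$.

We use two known results.

**(F1)** *If $\mu$ is a product measure on $\{\pm1\}^m$ conditioned on the sum of its coordinates, then $\operatorname{Var}_\mu f\le\mathcal D_\mu(f)$, and its covariance matrix has norm at most 2.*

The first part follows from [1, Theorem 1.1]: with $j$ plus signs, the down-up walk has spectral gap at least $1/j$, and its flow between neighbors is at most $\min\{\mu(x),\mu(y)\}/j$. The second holds because the coordinates are negatively correlated and each row of the matrix sums to zero.

**(F2)** [16, Theorem 1.1] *Let $A$ be the adjacency matrix and $V'$ the set of vertices of degree at most $2a$. W.h.p. the restriction of $A-\mathbf EA$ to $V'$ has norm at most an absolute constant times $\sqrt a$.*

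### 6.1 High temperature

The next proof combines the Gaussian decomposition of Bauerschmidt, Bodineau and Dagallier [2] with a one-dimensional reduction like that of Liu et al. [18].

**Lemma 6.2** *With overwhelming probability, the first regime visits*
$$\mathcal N=\{x:\min\{d(x),d(-x)\}\le\eta n/2\}.$$
*Up to a global sign, the process then stays in $\Omega$ for the rest of the schedule.*

**Proof** Let $\pi\propto e^{-\beta H}$ on all bisections. We show that
$$\mathbf E_\pi f^2=O(n^2)\,\mathcal D_\pi(f)\quad\text{whenever }f\text{ vanishes on }\mathcal N. \tag{14}$$
The chain killed on $\mathcal N$ then has Perron eigenvalue $1-\Omega(n^{-4})$. As $\min\pi\ge e^{-O(n)}$, the first assertion follows.

By concavity it suffices to prove (14) for the law $\mu$ obtained by fixing the coordinates outside $V'$. Write $o_a(1)$ for a quantity that tends to zero as $a\to\infty$ with $\lambda$ and $\rho$ fixed. W.h.p. the vertices outside $V'$ have total degree $o_a(1)n$. By (F2), on a set of vectors with fixed sum,
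$$\mu(x)\propto\exp\Big(\tfrac12x^{\mathsf T}Jx+b\cdot x+\frac\lambda{2n}m(x)^2\Big),\qquad m(x)=\sum_{v\in V'}\sigma_vx_v.$$
Here $\|b\|_1=o_a(1)n$ and $\|J\|=o_a(1)$. By adding a multiple of the identity we may take $J\succeq0$.

Using independent Gaussian noise, introduce
$$z=\lambda m(x)/n+N(0,\lambda/n),\qquad\phi=J^{1/2}x+N(0,\mathrm{Id}).$$
Given $z$ and $\phi$, the law of $x$ is as in (F1), with field $z\sigma+b+J^{1/2}\phi$. Let $\mu_z$ be its law given $z$ alone, and let $w$ be the density of $z$. Direct differentiation gives
$$(\log w)''=\operatorname{Var}_{\mu_z}m-n/\lambda. \tag{15}$$

*Mixing for fixed $z$.* Assume $\|J\|\le\frac14$. By (F1), the negative log-density of $\phi$ given $z$ has Hessian at least $\frac12\mathrm{Id}$, and
$$|\nabla_\phi\mathbf E[f\mid z,\phi]|^2\le\tfrac12\operatorname{Var}(f\mid z,\phi).$$
Under this Hessian bound, the Brascamp–Lieb inequality [4] bounds a variance by twice the mean squared gradient. Hence
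$$v(z):=\operatorname{Var}_{\mu_z}f\le2\,\mathbf E[\operatorname{Var}(f\mid z,\phi)\mid z]\le2\mathcal D_{\mu_z}(f). \tag{16}$$

*The shape of $w$.* Uniformly in $z$, the expected number of coordinates of $b+J^{1/2}\phi$ outside $[-1,1]$ is $o_a(1)n$. Pair the white and black vertices of $V'$ by an independent uniform maximum matching. Condition on $z$, $\phi$, the matching, the sum of $x$ on each pair, and the unmatched coordinates.

The pairs with sum zero are then independent. Apart from those with an exceptional coordinate, each has odds between $e^{4z-4}$ and $e^{4z+4}$ of agreeing with $\sigma$.

If $d(x)=yn$, the expected fractions of pairs with both ends misplaced and with neither end misplaced are $y^2+o_a(1)$ and $(1-y)^2+o_a(1)$. These are exactly the pairs with sum zero. So, for an absolute constant $c_0>0$,
$$\operatorname{Var}_{\mu_z}m\ge c_0e^{-4|z|}n,\qquad\mathbf E_{\mu_z}y^2\le e^{4-4z}+o_a(1).$$
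By the second bound and its mirror image, there is $z_0=z_0(\eta)$ such that $\mu_z(\mathcal N)\ge\frac12$ for $|z|\ge z_0$. Take $\lambda\ge e^{4z_0+4}/c_0$. By (15), $w$ is log-convex on $[-z_0-1,z_0+1]$.

*Escape.* Let $\psi(z)=\mathbf E_{\mu_z}f$. Then $\psi'=\operatorname{Cov}_{\mu_z}(f,m)$, so $\psi'^2\le n^2v$. For $|z|\ge z_0$, the function $f$ vanishes with probability at least $\frac12$, so $\psi^2\le v$.

For $|z|<z_0$, log-convexity gives $w\ge w(z)$ all the way from $z$ to one end of the interval, say the right end. Comparing $\psi(z)$ with its values on $[z_0,z_0+1]$ gives
$$\psi(z)^2=O(n^2)\int_z^{z_0+1}v,\qquad\text{and so}\qquad w(z)\psi(z)^2=O(n^2)\int vw.$$
Thus $\mathbf E_\mu f^2=\int(v+\psi^2)w=O(n^2)\int vw$. With (16) and concavity, this proves (14).

Finally, apply Claim 4.1 with zero weights. With overwhelming probability, $H$ never rises by more than $(1-\rho)an/2\lambda$ over any interval of the schedule. By (G3), passing from $d\le\eta n/2$ to the first state outside $\Omega$ raises $H$ by at least $(1-\rho)a\eta n/6$. So it suffices to require also that $\lambda>3/\eta$. ∎

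From now on we may reject moves that leave $\Omega$. Let $\pi_\beta\propto e^{-\beta H}$ on $\Omega$.

### 6.2 Low temperature

Let $\beta=y\log n$ with $\frac14\le y\le2$, and put
$$m=\Big\lceil\Big(\frac1{4y}+c\Big)K\Big\rceil .$$
Call a cluster *slow* if $G[Q]$ has a vertex of degree at least $m$. Call the other clusters in $U_2$ *fast*. Let $\zeta$ denote the configuration on the slow clusters.

Let $\Omega_0$ be the set of bisections that agree with $\sigma$ outside $U$, and let $\pi^0=\pi_\beta(\cdot\mid\Omega_0)$. By Corollary 3.4, on $\Omega_0$ we have
$$H(x)=\min H+\sum_QY_Q(x_Q),$$
where each $Y_Q$ is integer-valued with minimum zero.

**Claim 6.3** *We have $\pi_\beta(\Omega\setminus\Omega_0)=O(n^{-2})$, and $\operatorname{Var}_{\pi_\beta}f\le O(n)\mathcal D_{\pi_\beta}(f)+4\operatorname{Var}_{\pi^0}f$.*

**Proof** For each $x\in\Omega\setminus\Omega_0$, Claim 3.2 gives a misplaced vertex with $\Delta_v\le-4\gamma$. Choose an exchange of it with a non-adjacent loose vertex. This stays in $\Omega$ and multiplies $\pi_\beta$ by at least $n^4$. Iterating leads to $\Omega_0$ in $O(n)$ moves.

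Each state has at most $n^2$ predecessors, so the mass routed into $x$ from other states is at most $2n^{-2}\pi_\beta(x)$. This gives the first statement. Cauchy–Schwarz along the routes gives the second. ∎

**Claim 6.4** *Each fast cluster $Q$ has a target configuration that can be reached from any configuration by single-vertex changes, with $Y_Q$ never more than $B=m/2+O(\sqrt{\log n})$ above its starting value.*

**Proof** Let $q=|Q|$. Delete $O(1)$ edges to leave a spanning tree, and root it. Repeatedly cut off a minimal rooted subtree with more than $\sqrt q$ vertices. Each resulting piece has a hub whose removal leaves at most $m$ branches, each of size at most $\sqrt q$.

Ignoring the deleted edges alters the energy by $O(\sqrt q)$. So we may treat the pieces one at a time, taking each to a fixed minimizer of its own energy.

The energy of a branch is a linear term plus at most $\sqrt q$ cut edges. To pass between two configurations of a branch, first make the changes that lower the linear term. The energy then exceeds the larger endpoint value by at most $\sqrt q$.

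Begin by making each branch optimal for the current side of the hub. If the hub agrees with the target, use the target's own branch configurations, and we are done.

Otherwise, let $u_i$ be the cost of putting branch $i$ in its target configuration before the hub moves. Let $v_i$ be the saving from doing so after the hub moves. These are non-negative integers, and $u_i+v_i\le2$ because one edge joins the branch to the hub.

Change the branches with $u_i=0$ and half of those with $u_i=1$, then the hub, then the remaining branches. Just before the hub moves, the energy is at most $\lceil m/2\rceil$ above its starting value. Just after, it is at most $\lceil m/2\rceil$ above the minimum. ∎

The balance constraint couples the clusters, but only weakly. Let $Z$ be the set of singleton clusters with $h_v=0$, which move at no cost within $\Omega_0$. By (G4) and Claim 3.1, $N=|Z|\ge\frac12e^{-1.1I}n$.

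**Claim 6.5** *Under $\pi^0$, given $x_{U_2}$, the set $Z$ meets both sides with probability at least $\frac12$. For a cluster $Q\not\subseteq Z$, the law of $x_Q$ given $x_{U_2\setminus Q}$ has two properties:*

*(a) it is proportional to $e^{-\beta Y_Q}$ times a factor whose values differ by a ratio of at most $4^{|Q|}$;*

*(b) changing one conditioning coordinate multiplies each probability by a factor within $e^{\pm10|Q|/N}$.*

**Proof** Suppose $i$ vertices of $U_2$ are on side $+$. The total weight of the singleton configurations that complete a bisection is
$$W(i)=\sum_ue^{-\beta Y(u)}\binom N{j(u)-i}.$$
Here $u$ ranges over configurations of the singletons outside $Z$, $Y(u)$ is their energy, and $j(u)-i$ is the number of plus signs required in $Z$.

When $Y(u)=0$, every vertex outside $Z\cup U_2$ is on side $\operatorname{sign}h_v$. By (G4), the required number is then within $|U_2|+o(n)\le N/8$ of $N/2$. Any $u$ for which it is further than $N/4$ from $N/2$ therefore has $Y(u)\ge N/8$. Such terms contribute at most $2^ne^{-\beta N/8}\le e^{-n}$ to each of $W(i)$ and $W(i\pm1)$, while $W(i)\ge1$. This proves the first statement.

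For the other terms, the ratios $r_\pm=\binom N{j\pm1}/\binom Nj$ lie in $[\frac13-o(1),3]$ and satisfy $r_+r_-\ge1-8/N$. Hence $W(i+1)/W(i)\in[\frac14,4]$. By Cauchy–Schwarz,
$$W(i-1)W(i+1)\ge(1-9/N)W(i)^2.$$
Also $W$ is log-concave, being the coefficient sequence of a product of linear factors. So the second differences of $\log W$ are at most $10/N$ in absolute value.

This gives (a) and (b) for $Q\subseteq U_2$. For a singleton $Q$, repeat the argument with $U_2\cup Q$ in place of $U_2$. ∎

In particular,
$$\bar Y_Q:=\mathbf E_{\pi^0}[Y_Q\mid x_{U_2\setminus Q}]\le8^{|Q|}e^{-\beta}. \tag{17}$$

**Lemma 6.6** *Uniformly in $y$, there is $\Lambda\le n^{(1/8+c+o(1))K}$ such that, for every $f$,*
$$\mathbf E_{\pi^0}\operatorname{Var}_{\pi^0}(f\mid\zeta)\le\Lambda\,\mathcal E(f). \tag{18}$$
*Furthermore,*
$$\mathbf E_{\pi^0}\big|\mathbf E_{\pi^0}[H\mid\zeta]-\mathbf E_{\pi^0}H\big|\le n^{-c+o(1)}. \tag{19}$$

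**Proof** Write $z=x_{U_2}$, let $\bar\pi$ be its law under $\pi^0$, and let $\bar f(z)=\mathbf E[f\mid z]$. Consider the chain on $z$ that picks one of the $n_f$ fast clusters uniformly and resamples it from its conditional law.

By Claim 6.5(b), a single disagreement between two copies creates in expectation at most $\sum_Q11|Q|^2/(Nn_f)$ new disagreements per step. By Claim 3.1 this is at most $1/2n_f$. A disagreement in a fast cluster is removed with probability $1/n_f$. Path coupling [17, Chapter 14] therefore gives, for the Hamming distances on fast and slow clusters,
$$\mathbf E\,d'_{\rm fast}\le\Big(1-\frac1{2n_f}\Big)d_{\rm fast}+\frac{d_{\rm slow}}{2n_f}. \tag{20}$$

*Proof of (18).* A chain that contracts a metric by a factor $1-\alpha$ has spectral gap at least $\alpha$ [17, Theorem 13.1]. So (20) gives
$$\mathbf E\operatorname{Var}(\bar f\mid\zeta)\le2\sum_{Q\text{ fast}}\mathbf E\operatorname{Var}(\bar f\mid z_{U_2\setminus Q}).$$
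Bound each variance by the mean squared difference from the value at the target of Claim 6.4. By Claim 6.5(a), every state on the route from $z$ has mass at least $4^{-|Q|}e^{-\beta B}\bar\pi(z)$. A cluster has at most $2^{|Q|}\le n$ configurations, so the right side is at most
$$n^{O(1)}e^{\beta B}\sum_{\{z,z'\}}\min\{\bar\pi(z),\bar\pi(z')\}\,(\bar f(z)-\bar f(z'))^2, \tag{21}$$
where $z$ and $z'$ differ in one coordinate.

Order such a pair so that $z$ has at least the energy of $z'$. Take any $x$ extending $z$ in which $Z$ meets both sides. An exchange with a vertex of $Z$ turns $x$ into some $x'$ extending $z'$, with $\pi^0(x')\ge\pi^0(x)$. Each $x'$ arises at most $n$ times. Then
$$\tfrac12\bar\pi(z)(\bar f(z)-\bar f(z'))^2\le3\sum_x\pi^0(x)\Big[(\bar f(z)-f(x))^2+(f(x)-f(x'))^2+(f(x')-\bar f(z'))^2\Big].$$
By (F1), $\mathbf E\operatorname{Var}(f\mid z)\le\mathcal D_{\pi^0}(f)$. So the sum in (21) is $O(n^2)\mathcal D_{\pi^0}(f)$, and (18) holds with $\Lambda=n^{O(1)}e^{\beta B}$. Since $y\le2$, we have $\beta B\le(\frac18+c+o(1))K\log n$, as required.

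*Proof of (19).* Let $\Psi(z)$ be the sum of $\bar Y_Q$ over all clusters that are not slow. Then
$$\mathbf E[H\mid\zeta]=\min H+\sum_{Q\text{ slow}}Y_Q+\mathbf E[\Psi\mid\zeta].$$
By Claim 6.5(b), (17) and Claim 3.1, changing one coordinate of $z$ changes $\Psi$ by at most
$$\sum_Q11|Q|\,8^{|Q|}e^{-\beta}/N=O(e^{-\beta}).$$
By (20), the laws of $z$ given two values of $\zeta$ can be coupled with $\mathbf Ed_{\rm fast}\le d_{\rm slow}$. So $\mathbf E[\Psi\mid\zeta]$ varies by $O(e^{-\beta})$ times the number of vertices in slow clusters.

Using (17) for the slow clusters and then Claim 3.1, the left side of (19) is at most
$$O(e^{-\beta})\sum_{Q\text{ slow}}8^{|Q|}\le n^{1-y-1/(4y)-c+o(1)}.$$
Finally, $y+1/(4y)\ge1$. ∎

### 6.3 Cooling

The slow clusters have no time to equilibrate, but by (19) they have almost no effect on the energy. This is enough for the process to follow the Gibbs measures. The argument is in the spirit of the weak Poincaré inequalities of [13].

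**Proof of Theorem 6.1** We first rule out eigenvalues near $-1$. The bisections whose side $+$ contains a given set of $n/2-1$ vertices form a clique of at most $n/2+1$ states. On such a clique, the contribution to $\mathcal D_\pi(f)$ is at most $(n/2+1)\sum\pi f^2$, as one sees by integrating over the level sets of $\pi$. Each exchange lies in one clique, and each state lies in $n/2$ of them. So $\mathcal E(f)\le(1+2/n)\mathbf E_\pi f^2$, and all eigenvalues are at least $-2/n$.

At $y=\frac14$ we have $(m-1)!=n^{1+c+o(1)}$, so by Claim 3.1 no cluster is slow. Claim 6.3 and (18) give spectral gap at least $n^{-(1/8+c+o(1))K}$. Also $\min\pi_\beta\ge e^{-O(n\log n)}$. After the first $t_*$ steps of the second regime, the law of the state is therefore within $o(1)$ of $\pi_\beta$ in total variation.

Now consider an increment from $\beta'$ to $\beta$. Let $P$ be the transition matrix at $\beta$, and take norms with respect to $\pi_\beta$. Since $H=O(n)$,
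$$\frac{\pi_{\beta'}}{\pi_\beta}=1+(\beta-\beta')(H-\mathbf E_{\pi_\beta}H)+O(n^{-4}). \tag{22}$$
Let $f=\mathbf 1_{\Omega_0}\,(H-\mathbf E_{\pi^0}[H\mid\zeta])$. By Claim 6.3 and (19),
$$\|H-\mathbf E_{\pi_\beta}H-f\|_1\le n^{-c+o(1)}.$$

On $\Omega_0$, the function $f$ has mean zero given $\zeta$. So (18) gives $\langle f,g\rangle\le\|f\|_2\sqrt{\Lambda\mathcal E(g)}$ for every $g$. Take $g=P^{2t_*}f$, for which the spectral theorem gives $\mathcal E(g)\le\|f\|_2^2/t_*$. Then
$$\|P^{t_*}f\|_2^2\le\|f\|_2^2\sqrt{\Lambda/t_*}=n^{-\omega(1)}.$$

Applying $P^{t_*}$ to (22) shows that $\pi_{\beta'}P^{t_*}$ is within $n^{-3-c+o(1)}$ of $\pi_\beta$ in total variation. Summed over the $O(n^3\log n)$ increments, these errors are $o(1)$.

The final law is thus within $o(1)$ of $\pi_\beta$ at $\beta=2\log n$. By Claim 6.3, (17) and Claim 3.1, this measure gives probability $1-O(1/n)$ to states of $\Omega_0$ with every $Y_Q=0$. Those states are minimum bisections. ∎
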